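# Randomization beats the $\mathcal O(\sqrt nL)$ bound on derivative evaluations of the Iri-Imai function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\mathcal O(\sqrt nL)$ version of the Iri-Imai method sees the $n$ constraints of a linear program only through derivatives of a potential function. We ask how many such derivatives are needed. The value, gradient and Hessian at a point count as one evaluation, and so does each further derivative of the Hessian along a line. Arithmetic is exact and all other computation is free. For a bounded problem started at its analytic center, and any fixed $\gamma>0$, a randomized algorithm reaches relative accuracy $\varepsilon$ with probability at least $1-1/n$ after $\mathcal O(n^{1/3+\gamma}L^{2/3})$ evaluations, where $L=\ln(n/\varepsilon)$. Every deterministic algorithm needs $\Omega(\sqrt{n\ln(1/\varepsilon)})$ evaluations in the worst case, for $4^{-n/40}\le\varepsilon\le1/16$.

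**Key words:** Linear programming, Iri-Imai method, oracle complexity, randomization.

## 1 Introduction

The methods of Karmarkar [8] and of Iri and Imai [7] solve a linear program with $m$ variables and $n$ constraints by reducing a potential function

$$\phi(x,z)=q\ln(z-b^{\mathrm T}x)-\sum_{i=1}^n\ln(c_i-a_i^{\mathrm T}x).$$

Iri and Imai apply Newton's method to the convex function $\Phi=e^\phi$. Sturm and Zhang [15] showed that, with suitable updates of the bound $z$, this takes $\mathcal O(\sqrt nL)$ iterations, the bound first reached by Renegar [13]. In their algorithm the primal variables occur only in the proof. The constraints are touched only through $\phi$ and its first two derivatives. It therefore makes sense to ask whether $\sqrt nL$ is the true number of evaluations of $\phi$ that linear programming requires.

The known lower bounds concern particular directions or paths. Powell [12] treated Karmarkar's direction, and Todd and Ye [16] treated long-step primal-dual methods. Deza, Nematollahi and Terlaky [3] and Allamigeon, Gaubert and Vandame [1] treated methods that stay near a central path.

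The known improvements use more than $\phi$. Vaidya and Atkinson [17] and Lee and Sidford [9] reweight individual constraints. They replace $\sqrt n$ by $(mn)^{1/4}$ and by about $\sqrt m$ respectively, which is no gain when $m$ is of order $n$. The recent long-step method of [19] also works on the constraint matrix itself. Vladu [18] uses a barrier as a black box, but his aim is to avoid Hessians, at the price of more evaluations.

We count exact evaluations of $\phi$ and its derivatives, including derivatives of the Hessian along a line. For a bounded feasible region and a start at the analytic center, the results are the following.

- A randomized algorithm needs only $\mathcal O(n^\gamma\min\{n^{1/3}L^{2/3},\sqrt m\,L\})$ evaluations, for any fixed $\gamma>0$ (Theorem 1). No nondegeneracy is assumed. Both factors of $\sqrt nL$ can thus be improved.
- A deterministic algorithm needs $\Omega(\sqrt{n\ln(1/\varepsilon)})$ evaluations for $4^{-n/40}\le\varepsilon\le1/16$, whatever directions and step lengths it uses (Theorem 2). The exponent of $n$ in [15] is therefore optimal among deterministic algorithms.

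Theorem 1 is not a bound on running time. Between evaluations the algorithm solves convex programs built from the data it has collected.

The upper bound exploits the fact that $\Phi$ is a rational function when $q$ is an integer. About $K$ derivatives along one random line reveal all constraints, except for a set whose normals span at most $n/K$ dimensions. For the remaining constraints we imitate the barrier of Lee and Sidford without ever seeing one of them.

Section 2 defines the model. Section 3 analyzes the random line. Section 4 handles the remaining constraints and proves Theorem 1. Section 5 proves the lower bound, and Section 6 contains some closing remarks.

List of symbols:

| | |
|---|---|
| $\mathcal F,\mathcal F^0,z^*$ | feasible region, its interior, optimal value |
| $s_i(x),\ \tilde a_i$ | $1-a_i^{\mathrm T}x$, and $a_i/s_i(x)$ |
| $B(x)$ | $-\sum_i\ln s_i(x)$ |
| $H_j(x,u)$ | $\sum_i(\tilde a_i^{\mathrm T}u)^j\,\tilde a_i\tilde a_i^{\mathrm T}$ |
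| $d$ | dimension spanned by the unrecovered normals |
| $M,\hat M$ | a positive definite matrix and its sampled version |
| $\tau_i,\ w_i,\ W$ | $\tilde a_i^{\mathrm T}\hat M\tilde a_i$, $\ \tau_i^p$, and $\sum_iw_i$ |
| $R$ | proximity measure |

## 2 Preliminaries

We are given an interior point of a linear program. After moving this point to the origin and scaling the constraints, the problem reads

$$(D)\qquad z^*=\max\{b^{\mathrm T}x:\ s_i(x):=1-a_i^{\mathrm T}x\ge0,\ i=1,\dots,n\},$$

where $x\in\mathbb R^m$, $b\ne0$ and $n\ge2$. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a point $x\in\mathcal F$ with $b^{\mathrm T}x\ge(1-\varepsilon)z^*$.

**Assumption 1** *The feasible region is a bounded set.*

**Assumption 2** *A number $L\ge\ln(n/\varepsilon)$ is known such that $s_i(x)\le e^L$ for all $i$ and all $x\in\mathcal F$.*

If the origin is the analytic center, then $\sum_is_i(x)=n$, and we may take $L=\ln(n/\varepsilon)$.

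An algorithm knows $m,n,b,\varepsilon$ and $L$, but not the vectors $a_i$. The first term of $\phi$ is known, so evaluating $\Phi$, $\phi$ or $B$ amounts to the same thing. We have

$$\frac{\mathrm d^j}{\mathrm dt^j}\nabla^2B(x+tu)\Big|_{t=0}=(j+1)!\,H_j(x,u).$$

A *call of order $k$* at $(x,u)$ returns $B(x)$, $\nabla B(x)$ and $H_0(x,u),\dots,H_k(x,u)$, or reports that $x\notin\mathcal F^0$. It counts as $k+1$ *evaluations*, being the limit of $k+1$ Hessian evaluations on a line. All other computation with real numbers is free. Algorithm 2 of [15], with the fixed step length used in its analysis, makes one call of order $0$ per iteration.

We use two standard facts. The first is due to Horn [6].

**Lemma 1** *A finite family of vectors can be split into $K$ linearly independent families if every subfamily $Z$ satisfies $|Z|\le K\operatorname{rank}Z$.*

For $N\succeq0$, a *sample* of $N$ is $\hat N=\sum_{j=1}^Ju_ju_j^{\mathrm T}$, where the $u_j$ are independent centered Gaussian vectors with covariance $N/J$. The second fact is the chi-square tail bound: for fixed $a$ and $0<\theta<1$,

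$$\Pr\big[\,|a^{\mathrm T}\hat Na-a^{\mathrm T}Na|>\theta\,a^{\mathrm T}Na\,\big]\le2e^{-J\theta^2/8}.\tag{1}$$

## 3 Along a random direction

Let $\mathcal A$ be the set of distinct nonzero vectors among the $a_i$, and fix an integer $K\ge1$. Let $U$ be a subspace that maximizes $|\mathcal A\cap U|-K\dim U$. Comparison with the zero subspace gives

$$\dim U\le n/K.$$

Put $Z_0=\mathcal A\setminus U$. Let $\mathcal P_j$ be the space of polynomials on $\mathbb R^m$ of degree at most $2j-1$ that vanish on $U$.

**Lemma 2** *For $Z\subseteq Z_0$, the restrictions of $\mathcal P_j$ to $Z$ form a space of dimension at least $\min\{1,j/K\}\,|Z|$.*

**Proof:**

By the choice of $U$, a subspace $U'\supseteq U$ contains at most $K(\dim U'-\dim U)$ points of $Z_0$. By Lemma 1, $Z$ splits into $K$ classes that are linearly independent modulo $U$. We may assume $j\le K$. The union $Z'$ of the $j$ largest classes has at least $j|Z|/K$ points.

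Fix $a\in Z'$. There is a linear form that vanishes on $U$ and on the rest of the class of $a$, but not at $a$. For each other class, we can delete one point so that $a$ is not in the span of the remaining points. A linear form then vanishes on these points, an affine function vanishes at the deleted point, and neither vanishes at $a$. The product of all these functions lies in $\mathcal P_j$, and on $Z'$ it is nonzero only at $a$.

□

Derivatives along a direction $u$ involve only powers of the single form $t_a:=a^{\mathrm T}u$. To obtain other polynomials we differentiate with respect to $u$. This device is familiar from the Grauert-Mülich theorem on generic lines [11].

Fix $Z\subseteq Z_0$ and $j$. Consider polynomials $v(t)$ of degree at most $4K$ whose coefficients are restrictions to $Z$ of members of $\mathcal P_j$. Evaluating the coefficients at $a\in Z$ gives a scalar polynomial $v_a(t)$. Define

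$$\mathcal N_r(u)=\{v:\ v_a^{(l)}(t_a)=0\text{ for all }a\in Z,\ l<r\},\qquad
\mathcal D_r(u)=\{(v_a^{(r)}(t_a))_{a\in Z}:\ v\in\mathcal N_r(u)\}.$$

Thus $\mathcal D_0(u)$ is spanned by the functions $f(a)t_a^l$ with $f\in\mathcal P_j$ and $l\le4K$.

**Lemma 3** *For almost all $u$, the following holds for every $r$. If $\varphi\in\mathcal D_r(u)$ and $f$ is a polynomial of degree at most $r$, then $f\varphi\in\mathcal D_0(u)$.*

**Proof:**

It suffices to show that multiplication by an affine function maps $\mathcal D_{r+1}$ into $\mathcal D_r$. Let $\varphi$ come from $v\in\mathcal N_{r+1}(u)$. The derivative $v'$ lies in $\mathcal N_r(u)$, so $\varphi\in\mathcal D_r(u)$.

The linear equations that define $\mathcal N_{r+1}(u)$ depend polynomially on $u$. For almost all $u$ their rank is maximal, and hence locally constant. For any $y\in\mathbb R^m$ we can then extend $v$ to a smooth family $v(\cdot\,;\sigma)\in\mathcal N_{r+1}(u+\sigma y)$. Let $\dot v$ be its derivative at $\sigma=0$. Differentiating the equations gives

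$$\dot v_a^{(l)}(t_a)+(a^{\mathrm T}y)\,v_a^{(l+1)}(t_a)=0\qquad(l\le r).$$

For $l<r$ the second term vanishes, so $\dot v\in\mathcal N_r(u)$. The case $l=r$ now shows that $(a^{\mathrm T}y)\varphi\in\mathcal D_r(u)$.

□

**Lemma 4** *Let $k=4K\lceil\log_2K\rceil$. For almost all $u$, the functions $f(a)t_a^l$ with $f\in\mathcal P_1$ and $l\le k$ span all functions on $Z_0$.*

**Proof:**

Take $u$ such that Lemma 3 holds for all $Z$ and $j$. Call a nonzero function $c$ on $Z_0$ a *$(j,k')$-relation* if

$$\sum_ac_af(a)t_a^l=0\qquad\text{for all }f\in\mathcal P_j,\ l\le k'.$$

We claim that a $(j,k')$-relation with $j<K$ and $k'\ge4K$ gives rise to a $(2j,k'-4K)$-relation.

Let $Z$ be the support of $c$. By Lemma 2, the polynomials $v$ form a space of dimension at least $(4K+1)j|Z|/K>4j|Z|$. Hence $\mathcal N_{4j}(u)$ contains some $v\ne0$. Let $r\ge4j$ be maximal with $v\in\mathcal N_r(u)$, and let $\varphi\ne0$ be the corresponding element of $\mathcal D_r(u)$. By Lemma 3, $f\varphi\in\mathcal D_0(u)$ for every $f\in\mathcal P_{2j}$. Therefore $\sum_ac_a\varphi_af(a)t_a^l=0$ for $l\le k'-4K$. Since $c\varphi\neq0$, the claim follows.

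If the lemma were false, a $(1,k)$-relation would exist. Applying the claim $\lceil\log_2K\rceil$ times would give a $(j,0)$-relation with $j\ge K$. This contradicts Lemma 2.

□

The constraints can now be read off as in the block Lanczos method [5].

**Lemma 5 (Recovery of constraints)** *With probability one, $\mathcal O(K\ln(2K))$ evaluations yield a list of constraints of (D), with their multiplicities, such that the normals of all other constraints span at most $n/K$ dimensions.*

**Proof:**

Draw a standard Gaussian $u$ and make one call of order $2k+2$ at $(0,u)$, with $k$ as in Lemma 4. Almost surely Lemma 4 applies and the numbers $t_a$ are distinct and nonzero.

Let $\mu_a$ be the multiplicity of $a$, and give functions on $\mathcal A$ the inner product $\sum_a\mu_af(a)f'(a)$. Let $\mathcal V_k$ consist of the functions $f(a)=\sum_{l\le k}t_a^l\,a^{\mathrm T}y_l$ with $y_l\in\mathbb R^m$. The matrices $H_j(0,u)$ determine all inner products in $\mathcal V_{k+1}$. We can therefore find all pairs $(t,f)$ with

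$$f\in\mathcal V_k,\qquad\|f\|=1,\qquad\|(t_a-t)f\|=0.$$

Such an $f$ is supported on a single point $a$, which has $t_a=t$. Hence $y:=\sum_lH_l(0,u)y_l$ equals $\pm\sqrt{\mu_a}\,a$, and

$$a=t\,y/(y^{\mathrm T}u),\qquad\mu_a=(y^{\mathrm T}u/t)^2.$$

Members of $\mathcal P_1$ are linear forms that vanish on $U$. By Lemma 4, $\mathcal V_k$ thus contains the indicator function of each $a\in Z_0$. So every normal outside $U$ is found.

□

## 4 Reweighting without the constraints

We now treat the constraints that were not recovered. They lead to the following *reduced problem* in $\mathbb R^d$:

$$(RP)\qquad\min\{g(x):x\in X\},\qquad X=\{x\in\operatorname{dom}g:\ s_i(x)\ge0\text{ for all }i\}.$$

Here $g$ is a known polyhedral convex function. There are at most $n$ unknown constraints, with $a_i\ne0$ and $\sum_ia_ia_i^{\mathrm T}=I$. The set $X$ is compact and contains $0$. On $X$ we have $s_i\le e^L$, and $g$ varies by at most $1$. Calls can be made at every point of $X$ with positive slacks.

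**Lemma 6** *Suppose that some constraints of (D) are known and that the other normals span $d\ge1$ dimensions. After one evaluation, finding an $\varepsilon$-solution reduces to solving a problem (RP) with error at most $e^{-2L}/4$. Each call for (RP) is simulated by one call of the same order for (D).*

**Proof:**

Let $\beta^2=b^{\mathrm T}\nabla^2B(0)^{-1}b$. The ellipsoid $x^{\mathrm T}\nabla^2B(0)x\le1$ lies in $\mathcal F$, so $z^*\ge\beta$. Assumption 2 gives $|b^{\mathrm T}x|\le\sqrt n\,e^L\beta$ on $\mathcal F$.

Let $\mathcal K$ be the polyhedron defined by the known constraints. Subtracting their terms from $\nabla^2B(0)$ reveals the span of the other normals. Let the rows of a matrix $S$ be a basis of this span, so that the unknown constraints depend only on $y=Sx$. We can choose $S$ so that their Hessian at $y=0$ is $I$. Put

$$g(y)=\min\Big\{-\frac{b^{\mathrm T}x}{2\sqrt n\,e^L\beta}:\ x\in(1-\varepsilon/2)\mathcal K,\ Sx=y\Big\}.$$

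The minimum is over a bounded set, by Assumption 1. A point $y\in X$ with positive slacks lifts to a point of $\mathcal F^0$. There we make the call and subtract the known terms. Shrinking $\mathcal K$ loses at most $\varepsilon z^*/2$ in the objective. The error in $g$ loses at most $\sqrt n\,e^{-L}\beta/2\le\varepsilon z^*/2$.

□

Until Theorem 1 we work with (RP) and assume $L\le n$. Fix an integer $p\ge1$ and a sufficiently small constant $\eta>0$ that depends on $p$. In Lemmas 7 to 11 the constants in $\mathcal O(\cdot)$ depend on $p$ but not on $\eta$. The algorithm will make at most $k_{\max}=\mathcal O(n^3)$ steps. Put

$$\kappa=(8n)^{1/p},\qquad\lambda=\eta/\sqrt\kappa,\qquad\Lambda=1+\lceil\log_2k_{\max}\rceil,\qquad\theta=\eta^2/\Lambda .$$

We call $\hat N$ *accurate* for $N$ if $|a_i^{\mathrm T}(\hat N-N)a_i|\le\theta\,a_i^{\mathrm T}Na_i$ for all $i$. Only polynomially many samples will be drawn, each after its matrix has been fixed. By (1), with $J=\mathcal O(\theta^{-2}\ln n)$ they are all accurate with probability at least $1-1/n$. We assume this from now on.

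The state of the algorithm consists of a point $x\in X$ with positive slacks, a matrix $M\succ0$, a matrix $\hat M$ that is accurate for $M$, and a polyhedral convex function $G$ with the same domain as $g$. Define

$$\tau_i=\tilde a_i^{\mathrm T}\hat M\tilde a_i,\qquad w_i=\tau_i^p,\qquad W=\sum_iw_i,\qquad\Psi=W/p .$$

With $M$ in place of $\hat M$, the minimum of $\Psi-\ln\det M$ over $M$ is a form of the Lewis weight barrier [9]. Random estimates of the numbers $\tau_i$ go back to Spielman and Srivastava [14]. In our setting, however, the $\tau_i$ are never observed.

For fixed $\hat M$ we have

$$\nabla\Psi=2\sum_iw_i\tilde a_i,\qquad Q:=\nabla^2\Psi=(4p+2)\sum_iw_i\tilde a_i\tilde a_i^{\mathrm T}.$$

We write $\|h\|^2=h^{\mathrm T}Qh$, and $\|\cdot\|_*$ for the dual norm. We also write $\langle r,r'\rangle_w=\sum_iw_ir_ir_i'$, with norm $|\cdot|_w$. Further put

$$P=\sum_i\tau_i^{p-1}\tilde a_i\tilde a_i^{\mathrm T},\qquad Y=P^{-1/2}M^{-1}P^{-1/2},\qquad D=(Y-I)_+,\qquad f_i=\tau_i^{(p-1)/2}P^{-1/2}\tilde a_i ,$$

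where $(\cdot)_+$ is the positive part of a symmetric matrix. Note that $\sum_if_if_i^{\mathrm T}=I$. The proximity measure $R$ is defined by

$$R^2=\min_{v\in\partial G(x)}\|v+\nabla\Psi\|_*^2+\|D\|_F^2 .$$

**Lemma 7** *Let $\|D\|_F\le\lambda$. Then, for all vectors $h$ and $r$:*

*(a) $W\ge d/2$ and $f_i^{\mathrm T}f_i\le\frac98w_i$;*

*(b) $(\tilde a_i^{\mathrm T}h)^2\le2\kappa\|h\|^2$;*

*(c) $\|\sum_iw_ir_i\tilde a_i\|_*\le|r|_w/2$ and $\|\sum_ir_if_if_i^{\mathrm T}\|_F\le2|r|_w$;*

*(d) if $R\le\lambda$, then $G(x)-\min_XG\le3W$.*

**Proof:**

We have $M^{-1}\preceq(1+\lambda)P$. Together with accuracy this gives the second claim of (a). It also gives $W\ge(1-\theta)\operatorname{tr}(MP)\ge d/2$.

For (b), put $\delta_i=\tilde a_i^{\mathrm T}h$ and $\sigma=h^{\mathrm T}M^{-1}h$, so that $\delta_i^2\le2\tau_i\sigma$. Splitting the sum $h^{\mathrm T}Ph$ at $\tau_i=1/\kappa$ yields

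$$\sigma\le2h^{\mathrm T}Ph\le2\big(\kappa|\delta|_w^2+2n\kappa^{-p}\sigma\big)=2\kappa|\delta|_w^2+\sigma/2 .$$

Hence $\delta_i^2\le8\kappa|\delta|_w^2$ if $\tau_i\le1$. If $\tau_i>1$, then $\delta_i^2\le|\delta|_w^2$. Since $\|h\|^2\ge6|\delta|_w^2$, (b) follows.

The first part of (c) is the Cauchy-Schwarz inequality. The second follows from (a) and

$$\sum_{i,j}r_ir_j(f_i^{\mathrm T}f_j)^2\le\sum_ir_i^2\sum_j(f_i^{\mathrm T}f_j)^2=\sum_ir_i^2f_i^{\mathrm T}f_i .$$

For (d), write $v+\nabla\Psi=Qy$ with $\|y\|\le\lambda$. By (b), $-v=\sum_i\omega_i\tilde a_i$ with $0\le\omega_i\le3w_i$. For $x'\in X$ we have $\tilde a_i^{\mathrm T}(x'-x)\le1$. Thus $G(x)-G(x')\le-v^{\mathrm T}(x'-x)\le3W$.

□

A *step* is defined as follows. Let $h$ minimize $G(x+h)+\nabla\Psi^{\mathrm T}h+\|h\|^2/(2\eta)$, and put

$$N=\eta P^{-1/2}DP^{-1/2},\qquad\alpha=\eta^2\lambda/\sqrt W,$$

$$x^+=x+h,\qquad M^+=(1-6\alpha)(M+N),\qquad G^+=(1\pm\alpha)G .\tag{2}$$

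The sign will be prescribed by the algorithm. By the optimality of $h$,

$$v':=-\nabla\Psi-Qh/\eta\in\partial G(x^+).\tag{3}$$

Let $\rho^2=\|h\|^2/\eta^2+\|D\|_F^2$. Monotonicity of $\partial G$ gives $\rho\le R$. We call the step *regular* if $\|D\|_F\le\lambda$ and $\rho\le(1+\eta^2)\lambda$.

It remains to define $\hat M^+$. A fresh sample of $M^+$ would destroy proximity, whereas keeping a sample of every increment $N$ would be too expensive. We therefore merge samples gradually on a binary tree, in the spirit of multilevel Monte Carlo [4].

After $k$ steps, $M=\beta_k(N_0+N_1+\dots+N_k)$. Here $\beta_k$ is the product of the factors $1-6\alpha$, $N_0$ is the initial matrix, and $N_k=N/\beta_{k-1}\succeq0$ comes from step $k$. A *block* is a set $\mathcal I=\{(j-1)2^l+1,\dots,j2^l\}$ with $j\ge1$ and $l\ge0$. Its parent $\mathcal I^*$ is the block of twice the size that contains it. In step $\max\mathcal I$ we draw a sample $\hat N_{\mathcal I}$ of $\sum_{j\in\mathcal I}N_j$.

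Let $\pi_{\{j\}}(k)$ be $1$ for $k\ge j$ and $0$ otherwise. For larger blocks, let $\pi_{\mathcal I}(k)$ be $(k-\max\mathcal I)/|\mathcal I|$, truncated to $[0,1]$. We set

$$\hat M=\beta_k\Big(\hat N_0+\sum_{\mathcal I}\big(\pi_{\mathcal I}(k)-\pi_{\mathcal I^*}(k)\big)\hat N_{\mathcal I}\Big).\tag{4}$$

The coefficients are nonnegative, and they sum to one over the blocks containing any given $j\le k$. Hence $\hat M$ is accurate for $M$. The coefficient of $\mathcal I$ vanishes unless $\max\mathcal I\le k<\max\mathcal I+3|\mathcal I|$, so (4) involves only $\mathcal O(\Lambda)$ samples.

Put $\delta_i=\tilde a_i^{\mathrm T}h$ and $\nu_i=\tilde a_i^{\mathrm T}N\tilde a_i/\tau_i$. Define the sampling error $\zeta_i$ by

$$\tau_i^+=(1-6\alpha)(1-\delta_i)^{-2}(1+\nu_i+\zeta_i)\,\tau_i .\tag{5}$$

**Lemma 8 (Change in weights)** *If steps $1,\dots,k$ are regular, then in step $k$*

$$|\delta|_w\le\eta\rho,\quad|\delta|_\infty=\mathcal O(\eta^2),\qquad|\nu|_w^2\le\tfrac98\eta^2\|D\|_F^2,\quad|\nu|_\infty=\mathcal O(\eta\lambda),$$

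$$|\zeta|_w+|\zeta|_\infty=\mathcal O(\eta^3\lambda).$$

*In particular, $x^+$ lies in $X$ and has positive slacks.*

**Proof:**

The bounds on $\delta$ follow from the definition of $\rho$ and Lemma 7(b). Next,

$$w_i\nu_i=\eta f_i^{\mathrm T}Df_i.\tag{6}$$

By Lemma 7(a), $0\le\nu_i\le\frac98\eta\lambda$ and $w_i\nu_i^2\le\frac98\eta^2f_i^{\mathrm T}D^2f_i$. Summing over $i$ bounds $|\nu|_w$.

For $\zeta$ we use induction, assuming only that $|\zeta|_w+|\zeta|_\infty\le\eta\lambda$ in the earlier steps. For a block $\mathcal I$, let $\xi_i^{\mathcal I}\in[0,1]$ be the fraction of the current $a_i^{\mathrm T}Ma_i$ that is due to increments with index in $\mathcal I$. It is zero before step $\min\mathcal I$, and a step raises it by at most $2\nu_i$. By (5), an earlier step raises $\sqrt{w_i}\,\xi_i^{\mathcal I}$ by at most $\mathcal O(\sqrt{w_i}(|\delta_i|+\nu_i+|\zeta_i|))$. So $|\xi^{\mathcal I}|_w+|\xi^{\mathcal I}|_\infty$ grows by $\mathcal O(\eta\lambda)$ per step.

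In step $k$ the bracket in (4) changes by

$$\hat N_{\{k\}}+\sum_{\mathcal I}\frac{\hat N_{\mathcal I}-\hat N_{\mathcal I'}-\hat N_{\mathcal I''}}{|\mathcal I|}.$$

Here $\mathcal I',\mathcal I''$ are the halves of $\mathcal I$. The sum is over the blocks with $|\mathcal I|\ge2$ and $\max\mathcal I<k\le\max\mathcal I+|\mathcal I|$, of which there are at most $\Lambda$. Accuracy gives

$$|\zeta_i|\le\theta\nu_i+4\theta\sum_{\mathcal I}\xi_i^{\mathcal I}/|\mathcal I| .$$

Each of these blocks began at most $2|\mathcal I|$ steps ago. Hence $|\zeta|_w+|\zeta|_\infty=\mathcal O(\theta\Lambda\eta\lambda)=\mathcal O(\eta^3\lambda)$. For small $\eta$ this is at most $\eta\lambda$, which closes the induction.

□

**Lemma 9 (Proximity is maintained)** *If steps $1,\dots,k$ are regular, then $R\le\lambda$ after step $k$.*

**Proof:**

By Lemma 8, the numbers $\delta_i,\nu_i,\zeta_i$ and $\alpha$ are all $\mathcal O(\eta^2)$. Moreover, $\alpha\sqrt W=\eta^2\lambda$. Expanding (5) gives $Q^+\succeq(1-\mathcal O(\eta^2))Q$ and

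$$\nabla\Psi^+=\nabla\Psi+Qh+2p\sum_iw_i\nu_i\tilde a_i+\sum_iw_ir_i\tilde a_i,$$

$$P^{-1/2}P^+P^{-1/2}=I+E+\sum_ir_i'f_if_i^{\mathrm T},\qquad E:=\sum_i\big(2p\delta_i+(p-1)\nu_i\big)f_if_i^{\mathrm T},$$

where $|r|_w+|r'|_w=\mathcal O(\eta^2\lambda)$. By Lemma 7(c), $\|E\|_F=\mathcal O(\eta\rho)$ and $\alpha\|v'\|_*=\mathcal O(\eta^2\lambda)$.

By (3), $(1\pm\alpha)v'\in\partial G^+(x^+)$. Up to an error of dual norm $\mathcal O(\eta^2\lambda)$, the vector $(1\pm\alpha)v'+\nabla\Psi^+$ equals

$$y:=-Qh/\eta+Qh+2p\sum_iw_i\nu_i\tilde a_i .$$

Replacing $M$ by $M+N$ changes $Y$ into $(Y^{-1}+\eta D)^{-1}=Y-\eta D+\mathcal O(\eta\lambda^2)$, where matrix errors are measured in the Frobenius norm. Also $0\prec Y\preceq2I$ and $\alpha\sqrt d=\mathcal O(\eta^2\lambda)$. Therefore $Y^+$ is similar to a symmetric matrix of the form

$$Y-\eta D-(EY+YE)/2+\mathcal O(\eta^2\lambda).$$

The distance from this matrix to the set $\{Y':Y'\preceq I\}$ is $\|D^+\|_F$, and the set contains $Y-D$. With $F:=(1-\eta)D-(EY+YE)/2$ we obtain

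$$R^+\le\big(\|y\|_*^2+\|F\|_F^2\big)^{1/2}+\mathcal O(\eta^2\lambda).\tag{7}$$

We have $DY=D+D^2$, and (6) gives $\eta\operatorname{tr}(DE)=2p\langle\delta,\nu\rangle_w+(p-1)|\nu|_w^2$. Expanding the squares,

$$\|y\|_*^2+\|F\|_F^2=\rho^2-\frac2\eta\,\Delta+\mathcal O(\eta^2\rho^2),$$

$$\Delta:=(4p+2)|\delta|_w^2+4p\langle\delta,\nu\rangle_w+(p-1)|\nu|_w^2+\eta^2\|D\|_F^2 .$$

Since $4p^2/(4p+1)\le p-1/5$,

$$4p|\delta|_w|\nu|_w\le(4p+1)|\delta|_w^2+(p-\tfrac15)|\nu|_w^2 .$$

Lemma 8 now gives

$$\Delta\ge|\delta|_w^2-\tfrac45|\nu|_w^2+\eta^2\|D\|_F^2\ge|\delta|_w^2+\tfrac1{10}\eta^2\|D\|_F^2\ge\frac{\eta^2\rho^2}{10p}.$$

For small $\eta$, (7) thus yields $R^+\le(1-\frac{\eta}{20p})(1+\eta^2)\lambda+\mathcal O(\eta^2\lambda)\le\lambda$.

□

The step size $\alpha$ is useful only if $W$ is moderate. We control $W$ on average with the potential function

$$\psi:=G(x)-\min_XG+W/p-\ln\det M .$$

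Since $\tau^p\ge(\tau-1)/n$ for $\tau\ge0$, and $s_i\le e^L$, we have $W\ge e^{-2L}\operatorname{tr}M/(2n)-1$. Minimizing over the eigenvalues of $M$ gives

$$W/(2p)-\ln\det M\ge-\mathcal O(dL).\tag{8}$$

In particular $\psi\ge-\mathcal O(dL)$.

**Lemma 10** *If steps $1,\dots,k$ are regular, then $\psi^+-\psi\le\alpha(12d-W)$ in step $k$.*

**Proof:**

By (3), $G(x^+)-G(x)\le v'^{\mathrm T}h\le-2\sum_iw_i\delta_i$. By Lemmas 9 and 7(d), scaling $G$ adds at most $3\alpha W^+\le4\alpha W$. By (5),

$$(W^+-W)/p=\sum_iw_i(2\delta_i+\nu_i+\zeta_i)-6\alpha W+\mathcal O(\eta^2\lambda^2).$$

By (6), $\sum_iw_i\nu_i=\eta\operatorname{tr}D$. Finally,

$$\ln\det M^+-\ln\det M=d\ln(1-6\alpha)+\ln\det(I+\eta DY)\ge-12\alpha d+\eta\operatorname{tr}D-\eta^2\lambda^2 .$$

Together these give

$$\psi^+-\psi\le12\alpha d-2\alpha W+|\zeta|_w\sqrt W+\mathcal O(\eta^2\lambda^2).$$

Since $\alpha W=\eta^2\lambda\sqrt W$, the last two terms are $\mathcal O(\eta)\alpha W$.

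□

**Lemma 11 (Initial matrix)** *By computing $P$ at $x=0$ for $\mathcal O(\ln n)$ samples, one finds $N_0\succeq I$ such that the state with $x=0$, $M=N_0$ and $\hat M=\hat N_0$ has $D=0$ and $W=\mathcal O(dL)$.*

**Proof:**

Let $\bar P(M)$ and $\bar W(M)$ be the values of $P$ and $W$ at $x=0$ when $\hat M=M$. Start with $M=I$ and repeat the following round. Draw a sample of $M$ and compute $P$. Let $\Pi$ be the spectral projector of $M^{1/2}PM^{1/2}$ for the eigenvalues below $1/8$. Add $M^{1/2}\Pi M^{1/2}/p$ to $M$.

Let $\mu$ be the least eigenvalue of $M\bar P(M)$. Initially $\mu\ge(2n)^{-p}$, because the normals with $a_i^{\mathrm T}a_i<1/(2n)$ contribute at most $I/2$ to $\sum_ia_ia_i^{\mathrm T}=I$. The map $\bar P$ is monotone, and $P$ lies between $(1-\theta)^{p-1}\bar P$ and $(1+\theta)^{p-1}\bar P$. So a round raises $\mu$ to at least $\min\{1/9,(1+\frac1{2p})\mu\}$. After $\mathcal O(\ln n)$ rounds, $\mu\ge1/9$.

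By convexity of $\tau^p$, a round raises $\bar W/p$ by at most

$$\Big(\frac{1+1/p}{1-\theta}\Big)^{p-1}\frac{\operatorname{rank}\Pi}{8p}\le\ln(1+1/p)\operatorname{rank}\Pi .$$

The right side is the increase of $\ln\det M$. Hence $\bar W/p-\ln\det M$ never exceeds its initial value, which is at most $d$. By (8), $\bar W=\mathcal O(dL)$. Now take $N_0=16M$.

□

In the following algorithm, $C$ is a sufficiently large constant and $\omega=\eta^5\lambda^2/2$.

**Algorithm 1 (Reweighting method. Input data: $g,n,d,L,p$)**

**Step 0** *Set $x=0$ and $M=N_0$ as in Lemma 11, and let $W_0=W$. Let $G$ be the linear function with gradient $-\nabla\Psi(0)$, restricted to $\operatorname{dom}g$. Set $t=2W_0e^L$.*

**Step 1** *While $t>\omega$, make a step (2) with the minus sign and multiply $t$ by $1-\alpha$.*

**Step 2** *Set $t=\omega$ and $G=tg$.*

**Step 3** *While $t<e^{CL}$, make a step (2) with the plus sign and multiply $t$ by $1+\alpha$.*

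**Step 4** *Return $x$.*

**Lemma 12** *With probability at least $1-1/n$, Algorithm 1 solves (RP) with error at most $e^{-2L}/4$ in $\mathcal O(n^{1/(2p)}\sqrt d\,L\ln^{8p}n)$ evaluations.*

**Proof:**

Initially $R=0$. By Lemma 9 and $\rho\le R$, all steps are regular provided that the first step after Step 2 is.

Consider that step. During Step 1, $t$ bounds the variation of $G$ on $X$. So the old and the new $G$ each vary by at most $\omega$ on $X$. Let $R\le\lambda$ be the proximity measure for the old $G$, let $v$ be the subgradient that attains it, and put $\sigma=\|v+\nabla\Psi\|_*$. If $0<\vartheta\le1$ and $x+\vartheta h\in X$, then convexity and (3) give

$$2\omega\ge\vartheta(v-v')^{\mathrm T}h\ge\vartheta\big(\|h\|^2/\eta-\sigma\|h\|\big).$$

If $\|h\|>\lambda$, Lemma 7(b) permits $\vartheta=\lambda/\|h\|$, which gives the false inequality $2\omega\ge\lambda^2(1/\eta-1)$. So $\|h\|\le\lambda$, and $\vartheta=1$ is permitted. This gives $\|h\|/\eta\le\sigma+\sqrt{2\omega/\eta}=\sigma+\eta^2\lambda$. Hence $\rho\le R+\eta^2\lambda$, and the step is regular.

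Initially $\psi=\mathcal O(dL)$, by Lemmas 11 and 7(d). Step 2 raises $\psi$ by at most $\omega$. The stopping rules imply $\sum\alpha=\mathcal O(CL)$. Summing Lemma 10 and using (8), we get for every initial part of the run

$$\eta^2\lambda\sum\sqrt W=\sum\alpha W=\mathcal O(CdL).\tag{9}$$

Since $W\ge d/2$, the number of steps is $\mathcal O(C\sqrt{\kappa d}\,L)$. This bound does not depend on $\Lambda$, so it justifies the choice of $k_{\max}$.

By (9), every $W$ is also $\mathcal O(C^2\kappa d^2L^2)=\mathcal O(C^2e^{5L})$. By Lemma 7(d), the final error in $g$ is at most $3We^{-CL}$. This is below $e^{-2L}/4$ for a large constant $C$.

It remains to count evaluations. By (4), $\hat M=\sum_{j=1}^ru_ju_j^{\mathrm T}$ with known vectors $u_j$ and $r=\mathcal O(\Lambda J)=\mathcal O(\ln^4n)$. Thus $\tau_i^p$ is a form of degree $2p$ in the $r$ quantities $\tilde a_i^{\mathrm T}u_j$. Such a form is a linear combination of at most $r^{2p}$ powers of linear forms. Hence

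$$\tau_i^p=\sum_lc_l(\tilde a_i^{\mathrm T}y_l)^{2p},$$

with at most $r^{2p}$ known pairs $(c_l,y_l)$ that do not depend on $i$. It follows that

$$Q=(4p+2)\sum_lc_lH_{2p}(x,y_l),\qquad\nabla\Psi=2\sum_lc_lH_{2p-1}(x,y_l)\,y_l .$$

The matrix $P$ is obtained in the same way, and $W=\operatorname{tr}(\hat MP)$. So each step, and each round of Lemma 11, costs $\mathcal O(\ln^{8p}n)$ evaluations.

□

**Theorem 1** *Fix $\gamma>0$. Under Assumptions 1 and 2, in the model of Section 2, a randomized algorithm finds an $\varepsilon$-solution of (D) with probability at least $1-1/n$, using*

$$\mathcal O\big(n^\gamma\min\{n^{1/3}L^{2/3},\ \sqrt m\,L\}\big)$$

*evaluations.*

**Proof:**

If $L>n$, Lemma 5 with $K=n+1$ recovers the whole problem in $\mathcal O(n\ln n)$ evaluations, which is within the bound.

Let $L\le n$ and choose $p\ge1/\gamma$. Apply Lemma 5 with $K=\lceil n^{1/3}L^{2/3}\rceil$. If $d=0$, the problem is completely known. Otherwise apply Lemmas 6 and 12, and note that

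$$\sqrt d\,L\le\sqrt{n/K}\,L\le n^{1/3}L^{2/3}.$$

This gives the first bound. For the second, omit Lemma 5, so that $d=m$. In either case the algorithm is stopped if it exceeds its budget, which can happen only in the event of failure.

□

## 5 Deterministic algorithms

The lower bound uses a resisting oracle [10] and a hidden chain of variables, as Arjevani, Shamir and Shiff [2] do for smooth convex functions. A logarithmic barrier cannot be made flat near the origin, so the chain has to be hidden by cancellation between constraints.

Let $r\ge2$ and $k\ge1$ be integers. Put

$$T=kr,\qquad\ell=T+r,\qquad\varrho=1-1/r,\qquad\chi^2=1+\varrho^2+\varrho^2/r .$$

Let $m=\ell+2T+3$, and let $v_1,\dots,v_{\ell+1},v_1',\dots,v_{2T+2}'$ be an orthonormal basis of $\mathbb R^m$. Write $y_j=v_j^{\mathrm T}x$. We maximize $y_1$ subject to the following groups of constraints:

$$\begin{array}{ll}
\text{link }j\ (1\le j\le\ell):&\pm y_j-\varrho y_{j+1}\le1,\quad\text{and }2r\text{ copies of }\varrho y_{j+1}/r\le1;\\
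\text{end pair}:&\pm y_{\ell+1}\le1;\\
\text{spare pair }j\ (1\le j\le2T+2):&\pm\chi\,v_j'^{\mathrm T}x\le1 .
\end{array}$$

The feasible region is bounded. The normals in each group sum to zero, so the origin is the analytic center. The number of constraints is

$$(2r+2)\ell+4T+6\le10kr^2.\tag{10}$$

The optimum is attained by $y_{\ell+1}=1$ and $y_j=1+\varrho y_{j+1}$. This point is feasible because all $y_j\le r$. Thus $z^*=r(1-\varrho^{\ell+1})$.

**Lemma 13** *For every deterministic algorithm that makes at most $T$ calls, of any orders, the basis can be chosen so that the output satisfies $y_{T+2}=0$.*

**Proof:**

Fix $b=v_1$. We may assume that exactly $T$ calls are made. Before call $j$, the vectors $v_1,\dots,v_j$ and $v_1',\dots,v_{2j-2}'$ have been chosen. Given the call $(x,u)$, choose $v_{2j-1}'$ and $v_{2j}'$ so that $x$ and $u$ lie in the span of the chosen vectors. Then choose $v_{j+1}$ orthogonal to all of them. Let $\Pi$ be the projector on the orthogonal complement of all vectors chosen so far.

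Links $1,\dots,j$ and spare pairs $1,\dots,2j$ are now determined. However the basis is completed, every other constraint has slack $1$ on the whole line $x+tu$. These other groups contribute nothing to $B$, to $\nabla B$, or to $H_l$ for $l\ge1$. To $H_0$, a link $i>j$ contributes

$$2v_iv_i^{\mathrm T}+2(\varrho^2+\varrho^2/r)\,v_{i+1}v_{i+1}^{\mathrm T}.$$

So the other groups together contribute $2v_{j+1}v_{j+1}^{\mathrm T}+2\chi^2\Pi$ to $H_0$. The answer to the call therefore does not depend on the completion of the basis.

Treat the output as call $T+1$ and complete the basis. By construction, $v_{T+2}$ is orthogonal to the output.

□

**Theorem 2** *Let $4^{-n/40}\le\varepsilon\le1/16$ and $k=\lfloor\log_4(1/\varepsilon)\rfloor-1$. For every deterministic algorithm that makes at most $\sqrt{nk}/5$ calls, of any orders, there is a problem (D) on which it does not return an $\varepsilon$-solution. This problem has $n$ constraints and a bounded feasible region whose analytic center is the origin. The statement remains true if $z^*$ is given.*

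**Proof:**

We have $k\ge1$ and $r:=\lfloor\sqrt{n/(10k)}\rfloor\ge2$. Hence $T=kr\ge\frac23\sqrt{nk/10}\ge\sqrt{nk}/5$. By (10) the problem above has at most $n$ constraints, and we add trivial ones to reach $n$. Its optimal value does not depend on the basis.

Choose the basis as in Lemma 13. If the output is feasible, the links give $y_1\le r(1-\varrho^{T+1})$. Since $1/4\le\varrho^r<1/2$ and $\varrho\ge1/2$,

$$z^*-y_1\ge r\varrho^{T+1}(1-\varrho^r)>4^{-k-1}z^*\ge\varepsilon z^* .$$

□

## 6 Conclusions

For fixed accuracy, a deterministic algorithm that knows a linear program only through the Iri-Imai function needs about $\sqrt n$ evaluations. The algorithm of Sturm and Zhang attains this up to a logarithmic factor. With randomization, $n^{1/3+\gamma}$ evaluations suffice, and the dependence on $L$ becomes sublinear as well.

The gain is in information, and we make no claim about arithmetic cost or numerical stability. Section 4 uses only calls of bounded order. Section 3 uses exact derivatives of high order, and we have not shown that finite differences of Hessians can replace them.

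Two gaps remain. We have no matching lower bound for randomized algorithms. For deterministic algorithms, the dependence on the accuracy lies between $\sqrt{\ln(1/\varepsilon)}$ and $\ln(1/\varepsilon)$ in the range of Theorem 2.

## References

[1] Allamigeon, X., Gaubert, S. and Vandame, N., *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

[2] Arjevani, Y., Shamir, O. and Shiff, R., *Oracle complexity of second-order methods for smooth convex optimization*, Mathematical Programming 178, pp. 327-360, 2019.

[3] Deza, A., Nematollahi, E. and Terlaky, T., *How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds*, Mathematical Programming 113, pp. 1-14, 2008.

[4] Giles, M.B., *Multilevel Monte Carlo path simulation*, Operations Research 56, pp. 607-617, 2008.

[5] Golub, G.H. and Underwood, R., *The block Lanczos method for computing eigenvalues*, Mathematical Software III, Academic Press, pp. 361-377, 1977.

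[6] Horn, A., *A characterization of unions of linearly independent sets*, Journal of the London Mathematical Society 30, pp. 494-496, 1955.

[7] Iri, M. and Imai, H., *A multiplicative barrier function method for linear programming*, Algorithmica 1, pp. 455-482, 1986.

[8] Karmarkar, N., *A new polynomial-time algorithm for linear programming*, Combinatorica 4, pp. 373-395, 1984.

[9] Lee, Y.T. and Sidford, A., *Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves*, arXiv:1910.08033, 2019.

[10] Nemirovsky, A.S. and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] Okonek, C., Schneider, M. and Spindler, H., *Vector Bundles on Complex Projective Spaces*, Birkhäuser, 1980.

[12] Powell, M.J.D., *On the number of iterations of Karmarkar's algorithm for linear programming*, Mathematical Programming 62, pp. 153-197, 1993.

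[13] Renegar, J., *A polynomial-time algorithm, based on Newton's method, for linear programming*, Mathematical Programming 40, pp. 59-93, 1988.

[14] Spielman, D.A. and Srivastava, N., *Graph sparsification by effective resistances*, SIAM Journal on Computing 40, pp. 1913-1926, 2011.

[15] Sturm, J.F. and Zhang, S., *New complexity results for the Iri-Imai method*, manuscript, June 1993.

[16] Todd, M.J. and Ye, Y., *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research 62, pp. 233-252, 1996.

[17] Vaidya, P.M. and Atkinson, D.S., *A technique for bounding the number of iterations in path following algorithms*, Complexity in Numerical Optimization, World Scientific, pp. 462-489, 1993.

[18] Vladu, A., *Interior point methods with a gradient oracle*, arXiv:2304.04550, 2023.

[19] *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.
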